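\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bL}{{\bf L}}
\newcommand{\bU}{{\bf U}}

\title[Optimal filter length in graph Barron spaces]{Optimal Filter Length for Universal Approximation in Graph Barron Spaces}
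\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chung and Sun proved a universal approximation theorem for shallow graph convolutional neural networks on a graph of order $N$, assuming that all $N$ filter coefficients are free. In this paper, we determine how much of it survives with $d$ coefficients and unlimited width. We show that the least $d$ for which a graph Barron space contains all polynomials of a fixed degree $k\ge2$ is $(1+o(1))N^{1-1/k}$. For $d\le N/2$, the least possible worst-case $L^2$ error in approximating a classical ReLU neuron has the exact order $(\ln(N/d)/\ln N)^{3/4}$. The lower bounds hold for every graph and every convolution space. The optimal error is attained by polynomial filters of a generically weighted Laplacian on a large class of graphs, including expanders and square grids. We also characterize the graph sequences on which filters of degree $o(N)$ can make the error tend to zero. They are those in which no bounded number of vertices separates two sets of linear size.
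\end{abstract}

\maketitle

\section{Introduction}

A graph convolutional neural network (GCNN) applies the same filter at all vertices of a graph. In ChebNet \cite{DBV} and its descendants, the filter is a polynomial of a graph shift. Its degree counts the rounds of communication between adjacent vertices, and so it is kept far below the order of the graph. Throughout this paper, $\G=(V,E)$ is a connected undirected graph of order $N\ge3$.

Chung and Sun \cite{CS} studied shallow GCNNs with outputs
\begin{equation}\label{output.def}
\frac1M\sum_{m=1}^M\ba_m^T\sigma(\bb_m*\bx+\bc_m),
\end{equation}
where $\sigma(t)=\max(0,t)$ acts on each entry, $\ba_m,\bc_m\in\R^N$, and the filters $\bb_m$ lie in a linear space $\W$. They introduced the graph Barron space $\B$, which consists of the infinitely wide versions of \eqref{output.def}; see \cite{TBI} for a continuum limit of these networks. Their universal approximation theorem \cite[Theorem 4.5 and Corollary 4.6]{CS} says that $\B$ is dense among continuous functions if $\W=\R^N$ and there is a vertex at which no Fourier basis vector vanishes. For polynomials of one shift, the first hypothesis asks for degree $N-1$. The universality theorem for linear spectral networks in \cite{WZ} also interpolates on the whole spectrum.

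\medskip

Exact density on a ball is lost as soon as $\dim\W<N$, see Remark \ref{density.rem}. In this paper, we ask how small $d=\dim\W$ can be if $\B$ is to contain all polynomials of a given degree, or to approximate all classical neurons $\sigma(\bv^T\bx+w)$ with a given accuracy.

\medskip

The letters $c$ and $C$ denote positive absolute constants whose values may change, and $A\asymp B$ means $cB\le A\le CB$. Our results, together with the closest earlier work, are the following.

\begin{itemize}
\item[(i)] Lin and Pinkus \cite{LP} characterized density of sums of ridge functions through the polynomials that vanish on their directions. In a GCNN, the directions available at the $N$ vertices all come from the same filters. We show that this coupling need not cost anything asymptotically: the least $d$ for which $\B$ can contain all polynomials of degree $k$ is $(1+o(1))N^{1-1/k}$, see Theorem \ref{polynomial.thm}.

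\item[(ii)] Linear spaces of small dimension cannot approximate a ReLU neuron with unknown direction \cite{GMMM,YS}. The space $\B$ has infinite dimension, but we show that for $d\le N/2$ it always leaves an error of order at least
$$\Big(\frac{\ln(N/d)}{\ln N}\Big)^{3/4}.$$
We also construct a shift for which GCNNs of polynomial width and path norm attain this order, see Theorems \ref{lower.thm} and \ref{upper.thm}. Thus the optimal filter length for a small fixed accuracy $\epsilon$ is $N^{1-\Theta(\epsilon^{4/3})}$.

\item[(iii)] Bottlenecks of a graph impede message passing \cite{AY}. The effect has been measured by mixed derivatives of networks with bounded weights \cite{DG} and by separation rank \cite{RVC}. For shallow GCNNs, we give an obstruction that no choice of width or weights can overcome. It is expressed by the reciprocal $\beta$ of the vertex expansion, see Theorem \ref{bottleneck.thm}.

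\item[(iv)] We prove a converse on every connected graph. For a generically weighted Laplacian, filters of length $CN(\beta/N)^{c/k}$ reproduce all polynomials of degree $k$, see Theorem \ref{generic.thm}. Hence the order in (ii) is attained whenever $\beta\le N^{1-\delta}$ for a fixed $\delta>0$, and filters of sublinear degree can be asymptotically universal if and only if $\beta=o(N)$. The proof uses the polynomial grid minor theorem \cite{CC}, confluent flows \cite{CKL}, and a degeneration modelled on the tropical independence method of Jensen and Payne \cite{JP}.
\end{itemize}

Section \ref{prelim.section} fixes the setting. Section \ref{optimal.section} gives the bounds that are optimal over all graphs, and Section \ref{graph.section} treats a given graph. The proofs are in Section \ref{proofs.section}, and the last section discusses what is left open.

\section{Preliminaries}\label{prelim.section}

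In this section, we recall the definitions of \cite{CS} and translate polynomial reproduction into linear algebra.

\subsection{Graph shifts and graph convolution}

Write $V=\{1,\ldots,N\}$ and let $\be_n$, $n\in V$, be the standard basis of $\R^N$. A {\em graph shift} is a real symmetric matrix whose off-diagonal entries vanish outside $E$. As in \cite[Assumption 2.1]{CS}, we start from commuting shifts with simple joint spectrum and a common orthonormal eigenbasis $\bU=[\bu_1,\ldots,\bu_N]$. Convolution is given by
$$\bb*\bx={\bf H}_\bb\bx,\qquad {\bf H}_\bb=\bU\,{\rm diag}(\bU^T\bb)\,\bU^T.$$
A {\em convolution space} is any linear subspace $\W\subset\R^N$. In the main example there is one shift $\bS$, with distinct eigenvalues $\lambda_1,\ldots,\lambda_N$, and the matrices ${\bf H}_\bb$ are the polynomials $h(\bS)$ with $\deg h<d$. We call them {\em filters of length $d$}.

Given weights on $E$, we denote the weighted Laplacian by $\bL$. A statement holds for {\em generic weights} if it holds for all positive weights outside the zero set of a nonzero polynomial. In particular, it holds almost surely after an arbitrarily small random perturbation, with a density, of any given positive weights.

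\subsection{The graph Barron space}

Let $\Omega=\{\bx\in\R^N:\|\bx\|_2\le\sqrt N\}$, and let $\mu$ be the uniform probability measure on its boundary. With this radius, each entry of a signal has variance one. Set $\|\bb\|_{\rm co}=\sqrt N\|{\bf H}_\bb\|_{2\to2}$. The {\em graph Barron space} $\B$ is the linear space of functions
\begin{equation}\label{barron.def}
f(\bx)=\int_{\R^N\times\W\times\R^N}\ba^T\sigma(\bb*\bx+\bc)\,\rho(d\ba,d\bb,d\bc),\quad\bx\in\Omega,
\end{equation}
where $\rho$ is a probability measure for which $\E_\rho\|\ba\|_2(\|\bb\|_{\rm co}+\|\bc\|_2)$ is finite. The infimum of this expectation is $\|f\|_\B$. Other norms on the parameters give the same set $\B$, and $\B$ contains every output \eqref{output.def}. For filters of length $d$ we write $\B(\bS,d)$.

We measure the failure of universality by
\begin{equation}\label{error.def}
\Err(\B)=\sup_{\|\bv\|_2=1,\ |w|\le\sqrt N}\ \inf_{f\in\B}\big\|\sigma(\bv^T\bx+w)-f(\bx)\big\|_{L^2(\mu)}.
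\end{equation}
By convexity, this is also the largest error on the closed symmetric convex hull of these neurons, which is the unit ball of the classical variation (or Barron) space \cite{Bach,EMW}.

\subsection{Polynomials in the graph Barron space}

The directions available at a vertex $n$ form the subspace
$$\K_n=\{{\bf H}_\bb\be_n:\bb\in\W\},\qquad\dim\K_n\le\dim\W.$$
For filters of length $d$, it is the Krylov space spanned by $\be_n,\bS\be_n,\ldots,\bS^{d-1}\be_n$. Let ${\bf P}_n$ be the orthogonal projection onto $\K_n$. Expanding the inner product in \eqref{barron.def} shows that each $f\in\B$ has the form
\begin{equation}\label{sum.eq}
f(\bx)=\sum_{n=1}^Nf_n({\bf P}_n\bx)
\end{equation}
with continuous $f_n$. In the other direction, the choice $\ba=\be_n$, $\bc=w\be_n$ gives
\begin{equation}\label{atom.eq}
\|\sigma(\bv^T\bx+w)\|_\B\le\|\bb\|_{\rm co}+|w|\quad\text{if }\bv={\bf H}_\bb\be_n,\ \bb\in\W.
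\end{equation}

Let $\Pi_k$ be the space of polynomials on $\R^N$ of degree at most $k$. A homogeneous polynomial is called a {\em form}. We say that a finite family of subspaces is {\em $k$-determining} if no nonzero form of degree $k$ vanishes on all of them. Multiplication by a power of a linear form shows that the same then holds in all lower degrees. If the subspaces are the ranges of matrices ${\bf M}_n$, the property says that the linear map $F\mapsto(F\circ{\bf M}_n)_n$ is injective. It is therefore an open condition, given by the nonvanishing of some minor, which is a polynomial in the entries of the ${\bf M}_n$.

The next lemma is the duality of \cite{LP}, stated for one degree. We include its proof in Section \ref{duality.pf}.

\begin{lemma}\label{duality.lem}
For $k\ge1$, the following are equivalent: {\rm(a)} $\Pi_k\subset\B$; {\rm(b)} $\Pi_k$ lies in the closure of $\B$ in $C(\Omega)$; {\rm(c)} the family $\K_1,\ldots,\K_N$ is $k$-determining.
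\end{lemma}

\begin{remark}\label{density.rem}
If every $\K_n$ is a proper subspace, a product of $N$ nonzero linear forms vanishes on all of them. Moreover, $\K_n=\R^N$ exactly when $\W=\R^N$ and the $n$-th row of $\bU$ has no zero entry. So the hypotheses of \cite[Theorem 4.5]{CS} are necessary for density in $C(\Omega)$.
\end{remark}

\section{Approximation theorems for short filters}\label{optimal.section}

In this section, we give lower bounds valid for all graphs, shifts and convolution spaces, and we match them by polynomial filters of a single shift. We begin with polynomial reproduction, see Section \ref{polynomial.pf} for the proof.

\begin{theorem}\label{polynomial.thm}
Let $k\ge2$.
\begin{itemize}
\item[(i)] If $\Pi_k$ lies in the closure of $\B$, then $\dim\W\ge N^{1-1/k}-k+1$.
\item[(ii)] For fixed $k$ and $N\to\infty$, there are a connected graph of order $N$, a shift $\bS$ on it and an integer $d=(1+o(1))N^{1-1/k}$ such that $\Pi_k\subset\B(\bS,d)$.
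\end{itemize}
\end{theorem}

We next turn to the error \eqref{error.def}. Below, $N_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{lower.thm}
Let $N\ge N_0$ and $1\le d\le N/2$. Every graph Barron space with $\dim\W\le d$ satisfies
$$\Err(\B)\ge c\Big(\frac{\ln(N/d)}{\ln N}\Big)^{3/4}.$$
\end{theorem}

The proof in Section \ref{lower.pf} gives this bound for the root mean square error over a uniformly random direction $\bv$, with $w=0$. Thus filters of length $N^{0.99}$ leave an error bounded away from zero, and filters of length $N/2$ still leave an error $c(\ln N)^{-3/4}$. The following theorem, proved in Section \ref{upper.pf}, shows that the bound is sharp.

\begin{theorem}\label{upper.thm}
Let $N\ge N_0$ and $1\le d\le N/2$. There is a shift $\bS$ on the complete graph of order $N$ with the following property. For every unit vector $\bv$ and every $|w|\le\sqrt N$, some $f\in\B(\bS,d)$ satisfies $\|f\|_\B\le N^4$ and
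$$\big\|\sigma(\bv^T\bx+w)-f(\bx)\big\|_{L^2(\mu)}\le C\Big(\frac{\ln(N/d)}{\ln N}\Big)^{3/4}.$$
\end{theorem}

By \cite[Theorem 4.1]{CS}, we may take $f$ to be the output of a GCNN with $N^9$ neurons and path norm at most $N^4$, since this adds only $CN^{-1/2}$ to the error.

\section{Universal approximation on a given graph}\label{graph.section}

In this section, the graph is prescribed. A {\em separation} is a decomposition of $V$ into disjoint sets $A,Z,B$ with $Z\ne\emptyset$ and no edge between $A$ and $B$. Define
\begin{equation}\label{beta.def}
\beta=\max_{(A,Z,B)}\frac{\min(|A|,|B|)+|Z|}{|Z|}\qquad\text{and}\qquad\tau=\frac N\beta,
\end{equation}
where the maximum is over all separations. Then $1\le\beta\le(N+1)/2$. The quantity $\beta$ is bounded on a family of bounded-degree expanders, has order $\sqrt N$ on square grids, and is at least $N/3$ on trees. It is a lower bound for the filter length, see Section \ref{bottleneck.pf} for the proof.

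\begin{theorem}\label{bottleneck.thm}
If $1\le d<\beta$, then every shift $\bS$ on $\G$ satisfies $\Pi_2\not\subset\B(\bS,d)$ and $\Err(\B(\bS,d))>1/7$.
\end{theorem}

The main result of this section is a converse, with no assumption on the vertex degrees. It is proved in Section \ref{generic.pf}.

\begin{theorem}\label{generic.thm}
There is an absolute constant $c_0>0$ such that, on every connected graph and for generic weights,
\begin{equation}\label{generic.eq1}
\Pi_k\subset\B(\bL,d)\quad\text{whenever }k\ge2\text{ and }d\ge36N\tau^{-c_0/k},
\end{equation}
and
\begin{equation}\label{generic.eq2}
\Err(\B(\bL,d))\le C\Big(\frac{\ln(N/d)}{\ln\tau}\Big)^{3/4},\quad1\le d\le N/2.
\end{equation}
\end{theorem}

Together with Theorem \ref{lower.thm}, this determines the error on expanders, square grids and many other graphs.

\begin{corollary}
Let $N\ge N_0$ and $\beta\le N^{1-\delta}$ with $\delta>0$. For generic weights and all $1\le d\le N/2$,
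$$c\Big(\frac{\ln(N/d)}{\ln N}\Big)^{3/4}\le\Err(\B(\bL,d))\le C\Big(\frac{\ln(N/d)}{\delta\ln N}\Big)^{3/4}.$$
\end{corollary}

Theorem \ref{bottleneck.thm}, and Theorem \ref{generic.thm} with $d=\lceil N\exp(-\sqrt{\ln\tau})\rceil$, give the following characterization.

\begin{corollary}
For a sequence of connected graphs with $N\to\infty$, the following are equivalent.
\begin{itemize}
\item[(a)] $\beta=o(N)$.
\item[(b)] There are shifts and lengths $d=o(N)$ with $\Pi_2\subset\B(\bS,d)$ for all large $N$.
\item[(c)] There are shifts and lengths $d=o(N)$ with $\Err(\B(\bS,d))\to0$.
\end{itemize}
When these hold, generically weighted Laplacians can be used as the shifts.
\end{corollary}

\begin{remark}\label{exponent.rem}
The exponent in \eqref{generic.eq1} has the right dependence on $k$. Take $t$ disjoint paths with $N/t$ vertices each, and join their first vertices pairwise. In any separation, the paths that miss $Z$ lie on the same side, so $\tau\ge t$. If $n$ lies on the path $P$ with first vertex $r$, induction on the power of $\bS$ gives $\K_n\subset\R^P+\K_r$. Thus all the $\K_n$ lie in $t$ subspaces of dimension at most $d+N/t$. The count \eqref{count.eq} below, applied to these subspaces, shows that $\Pi_k\subset\B(\bS,d)$ forces $d\ge Nt^{-1/k}-N/t-k+1$.
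\end{remark}

\begin{remark}
Theorem \ref{generic.thm} does not hold for all weights. On the hypercube, where $\beta=O(\ln N)$, give weight $2^i$ to the edges in the $i$-th direction. The spectrum of $\bL$ is simple and $\bu_j(n)^2=1/N$ for all $j,n$. If $d\le N/2$, there are numbers $t_j$, not all zero, with $\sum_jt_j\lambda_j^l=0$ for $0\le l\le2d-2$. The form $\sum_jt_j(\bu_j^T\bx)^2$ vanishes on every $\K_n$, so $\Pi_2\not\subset\B(\bL,d)$.
\end{remark}

\section{Proofs}\label{proofs.section}

We prove the results in the order in which they were stated.

\subsection{Proof of Lemma \ref{duality.lem}}\label{duality.pf}

Clearly (a) implies (b). Suppose that a nonzero form $F$ of degree $k$ vanishes on every $\K_n$. In orthonormal coordinates adapted to $\K_n$, each monomial of $F$ contains a variable of $\K_n^\perp$. Hence the operator $F(\partial)$ annihilates each term of \eqref{sum.eq} in the sense of distributions. It therefore annihilates the closure of $\B$ in the interior of $\Omega$. As $F(\partial)F$ is a positive constant, (b) fails.

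Assume (c), and let $1\le j\le k$. Every linear functional on forms of degree $j$ is given by $F(\partial)$ for a form $F$ of degree $j$, and $F(\partial)(\bv^T\bx)^j=j!F(\bv)$. So the powers $(\bv^T\bx)^j$, with unit vectors $\bv\in\bigcup_n\K_n$, span the forms of degree $j$. For a univariate polynomial $g$ and $|t|\le r=\sqrt N$, Taylor's formula reads
$$g(t)=g(-r)\sigma(1)+g'(-r)\sigma(t+r)+\int_{-r}^rg''(s)\sigma(t-s)\,ds.$$
With the parameters used in \eqref{atom.eq}, it shows that these powers and the constants belong to $\B$. This proves (a).

\subsection{Proof of Theorem \ref{polynomial.thm}}\label{polynomial.pf}

(i) Let $d=\dim\W$. By Lemma \ref{duality.lem}, a form of degree $k$ is determined by its restrictions to the $N$ subspaces $\K_n$. Hence
\begin{equation}\label{count.eq}
1\le N\binom{d+k-1}{k}\Big/\binom{N+k-1}{k}\le N\Big(\frac{d+k-1}{N}\Big)^k,
\end{equation}
which is the claim.

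(ii) We use the classical covering design formed by the hyperplanes of a finite projective space, see \cite{GKP}. Let $q$ be the largest prime with $N'=1+q+\cdots+q^k\le N$. By the prime number theorem, $N'=(1-o(1))N$. The projective space of dimension $k$ over $\mathbb F_q$ has $N'$ points. For the standard bilinear form, each point is orthogonal to
$$D=1+q+\cdots+q^{k-1}=(1+o(1))N^{1-1/k}$$
points, and any $k$ points are orthogonal to a common point.

Label $N$ vertices by these points, using each point once and a uniformly random set of $N-N'$ points a second time. Join two distinct vertices if their labels are orthogonal. By Hoeffding's inequality for sampling without replacement, all degrees are at most $D+D(N-N')/N'+D^{2/3}$ with probability at least $1-N'\exp(-2D^{1/3})>0$. Fix such a graph, and let $d=(1+o(1))N^{1-1/k}$ be an integer larger than all its degrees. Any $k$ vertices lie in the closed neighborhood $\mathcal N[n]$ of some vertex $n$. So the graph is connected. Also, every monomial of degree $k$ survives restriction to one of the coordinate subspaces $\R^{\mathcal N[n]}$, so these subspaces are $k$-determining.

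Let ${\bf A}$ be the adjacency matrix and $\bS={\rm diag}(1,\ldots,N)+\epsilon{\bf A}$. For a neighbor $j$ of $n$, choose a polynomial $h$ of degree less than $d$ that equals one at $j$ and vanishes on the rest of $\mathcal N[n]$. Then
$$h(\bS)\be_n=h(n)\be_n+\epsilon\sum_{i\sim n}\frac{h(i)-h(n)}{i-n}\be_i+O(\epsilon^2)=\frac{\epsilon}{j-n}\be_j+O(\epsilon^2).$$
Since also $\be_n\in\K_n$, the space $\K_n$ contains vectors that converge to a basis of $\R^{\mathcal N[n]}$ as $\epsilon\to0$. For small $\epsilon>0$, the spectrum of $\bS$ is simple and, by openness, the $\K_n$ are $k$-determining. Lemma \ref{duality.lem} completes the proof.

\subsection{Proof of Theorem \ref{lower.thm}}\label{lower.pf}

We count dimensions degree by degree, in the spirit of \cite{Maiorov}, and average over the direction, as in \cite{GMMM,YS}. Let $\cH_k\subset L^2(\mu)$ be the space of spherical harmonics of degree $k\ge2$. The orthogonal projection $\pi_k$ onto $\cH_k$ commutes with the orthogonal group. By \eqref{sum.eq}, $\pi_k\B$ is contained in the sum over $n$ of the spaces of harmonics invariant under the orthogonal group of $\K_n^\perp$. Such a harmonic can be written as $\sum_j\|\bz\|_2^{2j}h_j(\by)$, where $\by\in\K_n$, $\bz\in\K_n^\perp$ and $h_j$ is a form of degree $k-2j$. Harmonicity gives
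$$\Delta h_j+(2j+2)(2j+\dim\K_n^\perp)h_{j+1}=0,$$
so it is determined by $h_0$. As $\dim\cH_k\ge\binom{N+k-2}{k}$, we obtain
\begin{equation}\label{fraction.eq}
\frac{\dim\pi_k\B}{\dim\cH_k}\le N\prod_{i=0}^{k-1}\frac{d+i}{N-1+i}\le N\Big(\frac{d+k}{N}\Big)^k.
\end{equation}

For a unit vector $\bv$, the variable $t=\bv^T\bx$ has density $\omega(t)=\omega(0)(1-t^2/N)^{(N-3)/2}$ on $[-\sqrt N,\sqrt N]$, and $\omega(0)\to(2\pi)^{-1/2}$ as $N\to\infty$. Let $p_k$ be the orthonormal polynomials for $\omega$, and set $g_\bv(\bx)=\sigma(\bv^T\bx)$. Then $\pi_kg_\bv=\alpha_kp_k(\bv^T\bx)$ with $\alpha_k=\int\sigma p_k\omega$. For uniformly random $\bv$, the operator $\E_\bv(\pi_kg_\bv\otimes\pi_kg_\bv)$ on $\cH_k$ is symmetric, has trace $\alpha_k^2$, and commutes with the orthogonal group. It is scalar because $\cH_k$ is irreducible. Therefore
\begin{equation}\label{average.eq}
\Err(\B)^2\ge\E_\bv\sum_{k\ge2}{\rm dist}(\pi_kg_\bv,\pi_k\B)^2=\sum_{k\ge2}\alpha_k^2\Big(1-\frac{\dim\pi_k\B}{\dim\cH_k}\Big).
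\end{equation}

The coefficients $\alpha_k$ are classical, see \cite{Bach}. We need a bound that is uniform in $N$. The Gegenbauer equation is
$$\big((1-t^2/N)\omega p_k'\big)'=-\nu_k\omega p_k,\qquad\nu_k=k(k+N-2)/N.$$
Since $p_1(t)=t$, Green's identity on $[0,\sqrt N]$ gives $(\nu_k-\nu_1)\alpha_k=-\omega(0)p_k(0)$. The three-term recurrence is
$$tp_j=\sqrt{r_{j+1}}\,p_{j+1}+\sqrt{r_j}\,p_{j-1},\qquad r_j=\frac{Nj(j+N-3)}{(2j+N-2)(2j+N-4)}.$$
The sequence $r_j/j$ decreases, so for even $k$,
$$p_k(0)^2=\prod_{j=1}^{k/2}\frac{r_{2j-1}}{r_{2j}}\ge\prod_{j=1}^{k/2}\frac{2j-1}{2j}\ge\frac1{\sqrt{2k}}.$$
As $\nu_k\le2k$ for $k\le N$, we conclude that $\alpha_k^2\ge ck^{-5/2}$ for even $2\le k\le N$.

Set $\kappa=\ln N/\ln(N/d)$, so that $1\le\kappa\le\log_2N$. The interval $[4\kappa,8\kappa]$ contains at least $\kappa$ even integers $k$. For these $k$ and large $N$, we have $k\le\sqrt N/4$, and hence $(d+k)/N\le(d/N)^{1/2}$. So \eqref{fraction.eq} is at most $N(d/N)^{2\kappa}=1/N$. Now \eqref{average.eq} gives $\Err(\B)^2\ge c\kappa^{-3/2}$, as required.

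\subsection{Proof of Theorem \ref{upper.thm}}\label{upper.pf}

We need two standard estimates; for the second, cf. \cite{DF}. Let $\gamma$ denote the standard Gaussian measure in any dimension.

\begin{lemma}\label{jackson.lem}
{\rm(i)} For $w\in\R$ and $k\ge0$, there is a polynomial $P$ of degree at most $k$ with $\|\sigma(t+w)-P(t)\|_{L^2(\gamma)}\le C(k+1)^{-3/4}$.

{\rm(ii)} If $g$ depends on at most $q\le N-2$ orthonormal linear forms on $\R^N$, then $\|g\|_{L^2(\mu)}^2\le e^{(q+2)^2/(2N)}\|g\|_{L^2(\gamma)}^2$.
\end{lemma}

\begin{proof}
(i) For $k=0$ take $P=\sigma(w)$. For $k\ge1$, let $g(t)$ be the average of $\sigma(t+w+s)$ over $|s|\le\delta$. Then $\|\sigma(\cdot+w)-g\|\le C\delta^{3/2}$ and $\|g''\|\le C\delta^{-1/2}$ in $L^2(\gamma)$. The Hermite coefficients of $g$ satisfy $\sum_jj(j-1)\hat g_j^2=\|g''\|^2$, so truncation at degree $k$ has error at most $\|g''\|/k$. Take $\delta=k^{-1/2}$.

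(ii) Under $\mu$, any $q$ orthonormal linear forms have joint density
$$\frac{\Gamma(N/2)}{\Gamma((N-q)/2)(\pi N)^{q/2}}\Big(1-\frac{\|\by\|_2^2}{N}\Big)^{(N-q-2)/2},\quad\|\by\|_2^2<N.$$
The constant is at most $(2\pi)^{-q/2}$, since $\Gamma(s+1/2)\le\sqrt s\,\Gamma(s)$. The function $(1-r/N)^{(N-q-2)/2}e^{r/2}$ is largest at $r=q+2$, where it is at most $e^{(q+2)^2/(2N)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper.thm}]
Let $a=\lceil2N/d\rceil$, and let $k$ be the largest integer with $(6a)^k\le N^{1/4}$. Since $6a\le(N/d)^5$, we have $k+1\ge\ln N/(20\ln(N/d))$. So it suffices to reach the error $C(k+1)^{-3/4}$. If $k=0$, the constant $f=\sigma(w)$ does this for any shift. Otherwise set
$$q=ak,\qquad m=\lceil N/q\rceil,\qquad p=\binom qk.$$
Then $p,q\le N^{1/4}$ and $km\le2N/a\le d$.

First we construct the shift. Split $\{1,\ldots,N\}$ into blocks $J_1,\ldots,J_q$ of sizes $m_i\in\{m-1,m\}$, so that $m_i\ge\max(3,p)$. The orthogonal matrix ${\bf O}_i={\bf I}-(2/m_i){\bf 1}{\bf 1}^T$ of order $m_i$ has all entries of modulus at least $1/m$. List the $k$-element subsets of $\{1,\ldots,q\}$ as $I_1,\ldots,I_p$. For $n\le p$, define the $n$-th row of $\bU$ on the block $J_i$ to be $k^{-1/2}$ times the $n$-th row of ${\bf O}_i$ if $i\in I_n$, and zero otherwise. These rows are orthonormal, and we complete them to an orthogonal matrix $\bU$. Let $T_m$ be the Chebyshev polynomial of degree $m$ and $s_i=i/(2q)$. Let $\lambda_j$, $j\in J_i$, be distinct roots of $T_m(\lambda)=s_i$, and put $\bS=\bU\,{\rm diag}(\lambda_j)\,\bU^T$. Its spectrum is simple and lies in $(-1,1)$.

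For $i\in I_n$ and $j\in J_i$, the polynomial
$$h_{n,j}(\lambda)=\frac{T_m(\lambda)-s_i}{(\lambda-\lambda_j)T_m'(\lambda_j)}\prod_{l\in I_n\setminus\{i\}}\frac{T_m(\lambda)-s_l}{s_i-s_l}$$
has degree $km-1<d$ and satisfies $h_{n,j}(\bS)\be_n=\bu_j(n)\bu_j$. On the spectrum, its first factor has modulus at most $2m$, because $|T_m'|\le m^2$ on $[-1,1]$ and $|T_m'(\lambda_j)|\ge m(1-s_i^2)^{1/2}$. Since $\prod_{l\in I_n\setminus\{i\}}|i-l|\ge(k-1)!/2^{k-1}$, the product has modulus at most $(2q)^{k-1}/(k-1)!\le(2ea)^k\le N^{1/4}$ there. Consequently every vector of length at most one in the span of the $\bu_j$, $j\in\bigcup_{i\in I_n}J_i$, equals ${\bf H}_\bb\be_n$ for a filter of length $d$ with
\begin{equation}\label{filternorm.eq}
\|\bb\|_{\rm co}\le\sqrt N\cdot\sqrt{km}\cdot\sqrt k\,m\cdot2mN^{1/4}\le2N^{13/4}.
\end{equation}

Next we construct $f$. For $I\subset\{1,\ldots,q\}$, let $\bv_I$ be the projection of $\bv$ onto the span of the $\bu_j$, $j\in\bigcup_{i\in I}J_i$. Under $\gamma$, the variables $y_i=\bv_{\{i\}}^T\bx$ are independent and have sum $\bv^T\bx$. The conditional expectation of $\sigma(\bv^T\bx+w)$ given $(y_i)_{i\in I}$ is
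$$f_I(\bx)=\int_\R\sigma\big(\bv_I^T\bx+w+\|\bv-\bv_I\|_2\,\xi\big)\,\gamma(d\xi).$$
By Hoeffding's decomposition \cite{Hoeffding},
$$f=\sum_{|I'|\le k}\ \sum_{I\subset I'}(-1)^{|I'\setminus I|}f_I$$
is the orthogonal projection of $\sigma(\bv^T\bx+w)$ in $L^2(\gamma)$ onto the sums of functions of at most $k$ of the $y_i$. These sums include all polynomials of degree at most $k$ in $\bv^T\bx$. The residual depends on at most $q\le N^{1/4}$ orthonormal linear forms, so Lemma \ref{jackson.lem} bounds its $L^2(\mu)$ norm by $C(k+1)^{-3/4}$.

The sum defining $f$ has at most $2^k(eq/k)^k\le N^{1/4}$ terms, and each $I$ in it lies in some $I_n$. By \eqref{atom.eq} and \eqref{filternorm.eq}, $\|f\|_\B\le N^{1/4}(2N^{13/4}+\sqrt N+1)\le N^4$.
\end{proof}

\subsection{Proof of Theorem \ref{bottleneck.thm}}\label{bottleneck.pf}

By \eqref{beta.def}, there is a separation with $|A|,|B|>(d-1)|Z|$. Every signal satisfies $(\bS\bx)_A=\bS_{AA}\bx_A+\bS_{AZ}\bx_Z$, where subscripts denote restriction. By induction, for $n\notin A$ and $l<d$ the vector $(\bS^l\be_n)_A$ lies in the span of the columns of $\bS_{AA}^j\bS_{AZ}$, $0\le j\le d-2$. This span has dimension less than $|A|$. Hence some unit vector $\by$ supported on $A$ is orthogonal to $\K_n$ for all $n\notin A$. In the same way, some unit vector $\bz$ supported on $B$ is orthogonal to $\K_n$ for all $n\notin B$.

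Let $F(\bx)=(\by^T\bx)(\bz^T\bx)$. For each $n$, the reflection along $\by$ or the reflection along $\bz$ preserves $\mu$ and ${\bf P}_n\bx$ and changes the sign of $F$. By \eqref{sum.eq}, $F$ is orthogonal to $\B$ in $L^2(\mu)$, and in particular $F\notin\B$.

Put $\bv=(\by+\bz)/\sqrt2$, and use polar coordinates $(r,\theta)$ in the plane of $\by$ and $\bz$, with $\theta$ measured from $\bv$. Then $F=\frac12r^2\cos2\theta$ and $\E r^2=2$, so
$$\int\sigma(\bv^T\bx)F(\bx)\,d\mu=\frac{\E r^3}{4\pi}\int_{-\pi/2}^{\pi/2}\cos\theta\cos2\theta\,d\theta=\frac{\E r^3}{6\pi}\ge\frac{2^{3/2}}{6\pi}>\frac17.$$
Since $\|F\|_{L^2(\mu)}^2=N/(N+2)<1$, the Cauchy--Schwarz inequality completes the proof.

\subsection{Proof of Theorem \ref{generic.thm}}\label{generic.pf}

We shall divide most of the graph into small connected pieces, all attached to one grid minor. We then choose weights so that the vertices of the grid detect the interactions among any $k$ pieces. The first two lemmas show that the vertices outside the pieces cost only their number in filter length.

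\begin{lemma}\label{cyclic.lem}
For a connected graph with generic weights, no eigenvector of $\bL$ has a zero entry. In particular, the spectrum is simple and $\K_n=\R^N$ for filters of length $N$.
\end{lemma}

\begin{proof}
No eigenvector vanishes at $n$ if and only if $\det[\be_n,\bL\be_n,\ldots,\bL^{N-1}\be_n]\ne0$. This determinant is a polynomial in the weights. So it suffices, for each $n$, to find suitable positive weights on a spanning tree. We use induction on the order of the tree, the case of one vertex being trivial.

Let $n_i$ be the neighbors of $n$. On the branch containing $n_i$, choose a Laplacian $\bL_i$ with no eigenvector vanishing at $n_i$. Give the edge $nn_i$ a weight $w_i>0$. The matrix $\bL_i+w_i\be_{n_i}\be_{n_i}^T$ is positive definite, and it also has no eigenvector vanishing at $n_i$. Rescale each branch together with $w_i$ so that these matrices have disjoint spectra. If $\bL\bu=\lambda\bu$ and $\bu(n)=0$, then $\bu$ is supported on one branch. The equation at $n$ gives $\bu(n_i)=0$ for that branch, and so $\bu={\bf 0}$.
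\end{proof}

For a set $J$ of frequencies, define
$$\K_n^J(d)=\big\{(h(\lambda_j)\bu_j(n))_{j\in J}:\ \deg h<d\big\}\subset\R^J.$$
When $J$ contains all frequencies, this is $\K_n$ in Fourier coordinates.

\begin{lemma}\label{deletion.lem}
Suppose that no eigenvector of $\bS$ has a zero entry and that $J\ne\emptyset$. If the spaces $\K_n^J(d)$, $n\in V$, are $k$-determining in $\R^J$, then $\Pi_k\subset\B(\bS,d+N-|J|)$.
\end{lemma}

\begin{proof}
Write the Fourier coordinates as $(\by,\bz)$ with $\by\in\R^J$. Suppose that a nonzero form $F$ of degree $k$ vanishes on all the $\K_n$ for filters of length $d+N-|J|$. Let $F_l$ be its nonzero part of least degree $l$ in $\bz$, and fix $\bz_0$ with $F_l(\cdot,\bz_0)\ne0$. Set $\chi(\lambda)=\prod_{j\notin J}(\lambda-\lambda_j)$.

Given $n$, choose $h_0$ of degree less than $N-|J|$ with $h_0(\lambda_j)\bu_j(n)=\bz_0(j)$ for $j\notin J$. For $\deg h<d$, evaluate $F$ at the vector of $\K_n$ given by the filter $\chi h+th_0$, divide by $t^l$, and let $t\to0$. This shows that the nonzero form
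$$\by\longmapsto F_l\big((\chi(\lambda_j)y_j)_{j\in J},\bz_0\big)$$
of degree $k-l$ vanishes on every $\K_n^J(d)$, a contradiction. Now apply Lemma \ref{duality.lem}.
\end{proof}

A {\em $q\times p$ grid} in $\G$ is a family of disjoint nonempty connected vertex sets $Y_{i,y}$, $1\le i\le q$, $1\le y\le p$, called {\em cells}, such that $Y_{i,y}$ and $Y_{i',y'}$ are joined by an edge whenever $|i-i'|+|y-y'|=1$. Its {\em rows} and {\em columns} are the corresponding unions of cells. Sets $X_1,\ldots,X_q$ are {\em attached} to the grid if they are connected, disjoint from each other and from the cells, and $X_i$ is joined by an edge to $Y_{i,1}$ for each $i$.

\begin{lemma}\label{degeneration.lem}
Let $p\ge\binom{q+k-1}{k}$. Suppose that sets $X_1,\ldots,X_q$, each with at most $m$ vertices, are attached to a $q\times p$ grid in $\G$. Then, for generic weights, $\Pi_k\subset\B(\bL,d)$ whenever
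$$d\ge km+q+N-\sum_{i=1}^q|X_i|.$$
\end{lemma}

\begin{proof}
We may assume $p=\binom{q+k-1}{k}$. We may also assume that some $X_i$ has more than one vertex, since otherwise $d\ge N$ and Lemma \ref{cyclic.lem} applies. Being $k$-determining is a condition on minors, so it suffices to find one system of positive weights that works.

\smallskip
{\em Step 1: edge lengths.} Select a spanning tree in each cell, one edge between each pair of neighboring cells, and an edge $x_ix_i'$ with $x_i\in X_i$ and $x_i'\in Y_{i,1}$ for each $i$. Put $R=2kN$ and $\ell_i=(k+1)^{q-i}$. Give length $R\ell_i$ to the selected edges between cells of row $i$, length $Rp\ell_1$ to those between different rows, and length one to the other selected edges. Fix a vertex $n_y\in Y_{1,y}$ for each $y$.

We have $\ell_1>\cdots>\ell_q$, and one change of row costs more than $p-1$ steps between cells of any row. Hence the cheapest route through the cells from $Y_{i,1}$ to $Y_{1,y}$ follows row $i$ and then column $y$, and every other route costs at least $R$ more. The edges of length one contribute less than $N$ to a path. So there is a unique shortest path of selected edges from $x_i$ to $n_y$, and its length is
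\begin{equation}\label{distance.eq}
D(i,y)=R\big((y-1)\ell_i+(i-1)p\ell_1\big)+\theta(i,y),\qquad0\le\theta(i,y)<N.
\end{equation}

There are $p$ multi-indices $\alpha\in\mathbb Z_+^q$ with $|\alpha|=k$. Expansion in base $k+1$ shows that they have distinct values of $\sum_i\alpha(i)\ell_i$. List them as $\alpha_1,\ldots,\alpha_p$ so that these values satisfy $\eta_1>\cdots>\eta_p$. Define $\zeta_1=0$ and $\zeta_{z+1}=\zeta_z+(z-\frac12)(\eta_z-\eta_{z+1})$. From $z$ to $z+1$, the quantity $\zeta_z+(y-1)\eta_z$ changes by $(z-y+\frac12)(\eta_z-\eta_{z+1})$. It is therefore smallest at $z=y$, by a margin of at least $1/2$. Set
$$\psi_z=R\zeta_z-Rp\ell_1\sum_i(i-1)\alpha_z(i),\qquad e(y,z)=\psi_z+\sum_i\alpha_z(i)D(i,y).$$
By \eqref{distance.eq}, $e(y,z)-R(\zeta_z+(y-1)\eta_z)$ lies in $[0,R/2)$. Thus
\begin{equation}\label{dominance.eq}
e(y,z)>e(y,y)\quad\text{for all }z\ne y.
\end{equation}

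\smallskip
{\em Step 2: weights and eigenvectors.} On the graph induced by each $X_i$, choose weights as in Lemma \ref{cyclic.lem}. Rescale them so that different $X_i$ share no nonzero eigenvalue. Give a selected edge of length $\ell$ the weight $\epsilon^\ell$, and give all remaining edges weight zero. Let $\bL^\epsilon$ be the resulting Laplacian.

The nonzero eigenvalues $\lambda_j$, $j\in J$, of $\bL^0$ are simple. Here $J=\bigcup_iJ_i$, where $|J_i|=|X_i|-1$ and the eigenvectors $\bu_j$, $j\in J_i$, have support $X_i$. They extend continuously to eigenpairs $(\lambda_j^\epsilon,\bu_j^\epsilon)$ of $\bL^\epsilon$ for small $\epsilon$. We claim that, as $\epsilon\to0$,
\begin{equation}\label{decay.eq}
\bu_j^\epsilon(n_y)=\epsilon^{D(i,y)}(c_{j,y}+o(1))\quad\text{with }c_{j,y}\ne0,\qquad j\in J_i.
\end{equation}

To see this, let ${\bf A}$ be the weighted adjacency matrix of the selected edges inside $V\setminus X_i$. Write the principal submatrix of $\bL^\epsilon-\lambda_j^\epsilon{\bf I}$ on this set as ${\bf M}-{\bf A}$. The matrix ${\bf M}$ is block diagonal, and its blocks correspond to the other sets $X_{i'}$ and to single vertices. It tends to an invertible matrix whose diagonal entries on the grid equal $-\lambda_j$. The only edge of nonzero weight leaving $X_i$ is $x_ix_i'$, so the eigenvalue equation gives
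$$\bu_j^\epsilon\big|_{V\setminus X_i}=\epsilon\,\bu_j^\epsilon(x_i)\sum_{s=0}^\infty({\bf M}^{-1}{\bf A})^s{\bf M}^{-1}\be_{x_i'}.$$
Since $\|{\bf A}\|=O(\epsilon)$, the terms with $s\ge D(i,y)$ contribute $O(\epsilon^{D(i,y)+1})$. At $n_y$, the other terms form a finite sum over walks from $x_i$ to $n_y$, and a walk of length $\ell$ contributes $O(\epsilon^\ell)$. Here moves within a set $X_{i'}$ have length zero. They give no shortcut, because a walk must enter and leave $X_{i'}$ by the same edge. If the unique shortest path has $r$ edges, it contributes $\epsilon^{D(i,y)}(\bu_j(x_i)(-\lambda_j)^{-r}+o(1))$. This proves \eqref{decay.eq}.

\smallskip
{\em Step 3: the determining property.} For $\epsilon>0$, a form of degree $k$ on $\R^J$ has a unique expansion $F=\sum_{z=1}^p\epsilon^{\psi_z}F_z$, where $F_z$ is homogeneous of degree $\alpha_z(i)$ in the variables of $J_i$ for every $i$. Consider the linear map $\Phi_\epsilon$ that sends $(F_1,\ldots,F_p)$ to the $p$ expressions
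$$\epsilon^{-e(y,y)}F\big((h(\lambda_j^\epsilon)\bu_j^\epsilon(n_y))_{j\in J}\big),\qquad1\le y\le p,$$
regarded as forms in the coefficients of a polynomial $h$ of degree less than $km$. By \eqref{dominance.eq} and \eqref{decay.eq}, $\Phi_\epsilon$ converges to the map $\Phi_0$ with components
$$F_y\big((h(\lambda_j)c_{j,y})_{j\in J}\big),\qquad1\le y\le p.$$
The form $F_y$ involves at most $k$ of the sets $J_i$, hence at most $km$ variables. The $\lambda_j$ are distinct, so by interpolation these variables can be given arbitrary values. Thus $\Phi_0$ is injective, and so is $\Phi_\epsilon$ for some $\epsilon>0$. For this $\epsilon$, the spaces $\K^J_{n_y}(km)$ are $k$-determining.

The eigenvalues indexed by $J$ are simple, so this property persists under small changes of the weights. By Lemma \ref{cyclic.lem}, there are nearby positive weights on $E$ for which no eigenvector has a zero entry. Since $N-|J|=q+N-\sum_i|X_i|$, Lemma \ref{deletion.lem} completes the proof.
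\end{proof}

To find the configuration required by Lemma \ref{degeneration.lem}, we recall two known theorems.

\begin{lemma}[{\cite[Section 4.2]{TW}, \cite[Section 2.3]{GSW}}]\label{wall.lem}
There is an absolute constant $c_1\ge1$ with the following property. Let $g\ge3$, and suppose that $\G-Z$ has a component $\cC(Z)$ with more than $2N/3$ vertices for every $Z\subset V$ with $|Z|\le c_1g^{20}$. Then $\G$ contains a $g\times g$ grid such that, whenever $|Z|<g$, every row that misses $Z$ lies in $\cC(Z)$.
\end{lemma}

In the language of those papers, $V$ is a $(c_1g^{20},2/3)$-linked set, and there is a $g$-wall whose tangle is a truncation of the tangle of $V$. So $\cC(Z)$ contains a vertical path of the wall when $|Z|<g$. The wall yields a $g\times g$ grid with one horizontal path in each row, and a vertical path meets all horizontal paths, which gives the form above. The result goes back to \cite[Lemma 14.6]{KTW} and the polynomial grid minor theorem \cite{CC,CT}.

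\begin{lemma}[\cite{CKL}]\label{confluent.lem}
Consider a graph with $Q$ sinks and nonnegative supplies at its vertices. Suppose that the supplies can be routed to the sinks so that each vertex, including each sink, carries at most $\Gamma$ units. Then there are disjoint trees, one rooted at each sink, that cover all vertices of positive supply and have total supply at most $(1+\ln Q)\Gamma$ each.
\end{lemma}

Deleting a grid minor may disconnect the graph badly. The main point of the next proof is that, among many disjoint subgrids, one can be deleted safely.

\begin{lemma}\label{partition.lem}
There is an absolute constant $c_0>0$ such that the following holds for all integers $2\le q\le p\le\tau^{c_0}$. For some $q'\le q$, the graph $\G$ contains a $q'\times p$ grid with attached sets $X_1,\ldots,X_{q'}$ satisfying
$$|X_i|\le2N/q\quad\text{and}\quad\sum_i|X_i|\ge N-N/q.$$
\end{lemma}

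\begin{proof}
First we show that
\begin{equation}\label{giant.eq}
\G-Z\text{ has a component with at least }N-\beta|Z|\text{ vertices if }3|Z|<\tau.
\end{equation}
We may assume $Z\ne\emptyset$. Let $u=(\beta-1)|Z|$, so that $N-|Z|>3u$. By \eqref{beta.def}, the components of $\G-Z$ cannot be divided into two groups with more than $u$ vertices each. If all components had at most $u$ vertices, some group would have size in $(u,2u]$, which gives such a division. So one component has more than $u$ vertices, and the others have at most $u$ in total. This proves \eqref{giant.eq}.

Set $Q=16q^2$, $s=2Q^2$ and $g=sQ+p$. Since $2\le q\le p$, a sufficiently small absolute constant $c_0\le1/2$ ensures $4Q^4\le\tau$ and $3c_1g^{20}<\tau$. By \eqref{giant.eq}, Lemma \ref{wall.lem} provides a $g\times g$ grid.

\smallskip
{\em Step 1: choice of a subgrid.} Divide the first $sQ$ rows into {\em stripes} $T_1,\ldots,T_s$ of $Q$ consecutive rows. Let $D_j$ be the part of $T_j$ in the first $p+1$ columns. The part of a row outside these columns is its {\em tail}. If $Z\subset V\setminus D_j$ and $|Z|<Q$, then some column beyond the first $p+1$ misses $Z$. Hence one component $\cC_j(Z)$ of $\G-D_j-Z$ contains all tails that miss $Z$, and all rows outside $T_j$ that miss $Z$. We claim that, for some $j$,
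\begin{equation}\label{robust.eq}
|\cC_j(Z)|\ge N-N/Q\quad\text{for all }Z\subset V\setminus D_j\text{ with }|Z|<Q.
\end{equation}

For each $j$, let $Z_j$ minimize $|\cC_j(Z)|$ among these sets, and put $A_j=V\setminus\cC_j(Z_j)$. The set $Z^*=\bigcup_jZ_j$ has fewer than $sQ$ elements. So some row misses $Z^*$. It lies in $\cC(Z^*)$, and $|\cC(Z^*)|\ge N-\beta sQ$ by \eqref{giant.eq}. Given $v\in\cC(Z^*)$, follow a path in $\G-Z^*$ from $v$ to that row, and stop early if the path has met $Q$ stripes. Suppose that the stopped path misses $T_j$. Then it avoids $D_j\cup Z_j$. It either reaches that row or meets $Q$ stripes, one of which misses $Z_j$. In both cases it meets $\cC_j(Z_j)$, and so $v\notin A_j$. Hence $v$ belongs to at most $Q$ of the sets $A_j$, and
$$\min_j|A_j|\le\frac1s\sum_j|A_j|\le\frac{QN}{s}+\beta sQ=\frac N{2Q}+\frac{2Q^3N}{\tau}\le\frac NQ.$$
This proves \eqref{robust.eq}. Fix such a $j$.

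\smallskip
{\em Step 2: routing.} Delete the cells of $D_j$ in the first $p$ columns, and contract each of its $Q$ cells in column $p+1$ to a sink. In the resulting graph, let each vertex of $V\setminus D_j$ supply at most one unit, and give every vertex the capacity $\Gamma=\lceil N/Q\rceil\le2N/Q$. By the max-flow min-cut theorem, the largest flow to the sinks is the minimum, over vertex sets $Z'$, of
$$\Gamma|Z'|+\#\{v\in V\setminus D_j:\ \text{some path from $v$ to a sink avoids }Z'\}.$$
If $|Z'|\ge Q$, this is at least $N$. If $|Z'|<Q$, then $Z'$ misses both the sink and the tail of some row of $T_j$. The second term is then at least $N-N/Q$, by \eqref{robust.eq} applied to the set of nonsinks in $Z'$. By integrality, there is a set $X\subset V\setminus D_j$ of at least $N-N/Q$ vertices whose unit supplies can all be routed.

Apply Lemma \ref{confluent.lem} to these supplies and undo the contractions. We obtain disjoint connected sets $X_1',\ldots,X_Q'$ that cover $X$ and avoid the deleted cells, where $X_i'$ contains the $i$-th contracted cell. Moreover,
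$$|X_i'|\le(1+\ln Q)\Gamma+|V\setminus X|\le(3+2\ln Q)N/Q\le N/q.$$

\smallskip
{\em Step 3: merging.} Consecutive sets $X_i'$ are joined by an edge. Merge them in order, closing a group as soon as it has at least $N/q$ vertices. This gives $q'\le q$ connected sets with at most $2N/q$ vertices each, and they cover $X$. In each of the $p$ deleted columns of $D_j$, merge the cells according to the same groups. After reversing the order of the columns, we have the required grid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic.thm}]
Let $k\ge2$ and $a=\lfloor\tau^{c_0/k}/6\rfloor$. If $a=0$, then $d\ge N$ in \eqref{generic.eq1}, and Lemmas \ref{duality.lem} and \ref{cyclic.lem} apply. Only finitely many $k$ remain, so we may treat them one at a time. Set $q=ak$ and $p=\binom{q+k-1}{k}$. Then
$$2\le q\le p\le(e(a+1))^k\le(6a)^k\le\tau^{c_0}\le\sqrt N.$$
By Lemmas \ref{partition.lem} and \ref{degeneration.lem}, generic weights give $\Pi_k\subset\B(\bL,d)$ as soon as $d\ge2kN/q+q+N/q$. Since $q\le N/q$ and $a\ge\tau^{c_0/k}/12$,
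$$\frac{2kN}q+q+\frac Nq\le\frac{3kN}{q}=\frac{3N}a\le36N\tau^{-c_0/k}.$$
This proves \eqref{generic.eq1}.

Now let $1\le d\le N/2$ and $k=\lfloor c_0\ln\tau/\ln(36N/d)\rfloor$. If $k\ge2$, then \eqref{generic.eq1} and Lemma \ref{jackson.lem}, with $q=1$, give $\Err(\B(\bL,d))\le C(k+1)^{-3/4}$. If $k\le1$, approximation by constants gives the same bound. As $\ln(36N/d)\le7\ln(N/d)$, this proves \eqref{generic.eq2}.
\end{proof}

\section{Conclusion and discussions}

The hypothesis $\W=\R^N$ in the universal approximation theorem of Chung and Sun can be relaxed to $\dim\W=N^{1-\Theta(\epsilon^{4/3})}$ if an error $\epsilon$ on classical neurons is allowed, and to $(1+o(1))N^{1-1/k}$ if only polynomials of degree $k$ are required. No choice of graph, convolution space, width or weights does better. On a given graph sequence, small vertex separators are the only obstruction to polynomial filters of sublinear degree.

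Three questions are not settled here. First, Theorem \ref{generic.thm}, like \cite[Theorem 4.5]{CS}, gives no bound on the Barron norm of the approximant. We obtain a polynomial bound only for the shift of Theorem \ref{upper.thm}, and we do not know whether one holds on expanders or grids. Second, we have not optimized $c_0$, which is at most one by Remark \ref{exponent.rem}. In particular, we do not know whether length $O(N^{1-1/k})$ reproduces $\Pi_k$ on the square grid. Third, our matching bounds for \eqref{error.def} concern the $L^2$ norm and the range $d\le N/2$. The exact order in the uniform norm, and for $d$ close to $N$, remains open.

\end{document}
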